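# Stochastic dominance between convolutions of gamma or negative binomial variables persists when the shapes are scaled up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two convolutions of gamma variables, or two convolutions of negative binomial variables, and multiply all shape parameters by the same number $t$. We prove that the area by which the usual stochastic order is violated, divided by $t$, is nonincreasing in $t$. Hence an ordering that holds for one $t$ holds for every larger real $t$, and the Wasserstein distance $W_1$ between the two sample means is nonincreasing in the sample size. No relation between the parameters is assumed. The same is true for the convolution powers of any two generalized gamma convolutions, and of any two integrable extended generalized gamma convolutions. Persistence fails for general infinitely divisible laws, and it fails for the convolution order between sums of geometric variables.

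## 1. Introduction

Sums of independent gamma or negative binomial variables describe standby systems, aggregate claims, waiting times and Gaussian quadratic forms. Their distribution functions are rarely tractable, so they are usually studied by comparison. The *usual stochastic order* $X\le_{st}Y$ means that $\mathbb P(X>y)\le \mathbb P(Y>y)$ for all $y$. The stronger *convolution order* $X\le_{conv}Y$ means that $Y$ is distributed as $X$ plus an independent nonnegative variable.

Let $G_\alpha$ be a gamma variable with shape $\alpha$ and scale 1, and let $N_{\alpha,p}$ be negative binomial with shape $\alpha$ and success probability $p$. Summands are always independent. If $X$ is infinitely divisible, $X_t$ denotes a variable whose law is the $t$-th convolution power of the law of $X$. For
$$X=\sum_i\lambda_iG_{\alpha_i}\qquad\text{or}\qquad X=\sum_iN_{\alpha_i,p_i},$$
passing to $X_t$ multiplies every shape by $t$.

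Many sufficient conditions for ordering such sums are known, mostly of majorization type [4, 5, 6, 9, 10, 17]. Zhang [19] unified several of them through an order that moves shapes and scales together. His conditions are unchanged when all shapes are multiplied by $t$, so they detect only pairs that are ordered for every $t>0$. The true order does depend on $t$ (Example 4.4), and this dependence is our subject.

Adding independent copies shows that $\{t:X_t\le_{st}Y_t\}$ is closed under addition. For general laws it has gaps: Aubrun and Nechita [1, Example 1.4] give a pair whose twofold convolutions are ordered while their threefold convolutions are not. We show that gamma and negative binomial convolutions have no such gaps. Put
$$\mathcal D(t,x)=\int_{-\infty}^x\big(\mathbb P(X_t>y)-\mathbb P(Y_t>y)\big)_+\,dy\in[0,\infty],$$
and let $W_1$ be the $L^1$ distance between distribution functions. The classes in (a) and (b) below are recalled in Section 2.

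**Theorem 1.1.** *Suppose that one of the following holds.*

*(a) $X$ and $Y$ are integrable extended generalized gamma convolutions, for example finite sums $\sum\lambda_iG_{\alpha_i}$ with real weights.*

*(b) $X$ and $Y$ are generalized gamma convolutions.*

*(c) $X$ and $Y$ are finite convolutions of negative binomial variables.*

*Then:*

1. *$\mathcal D(t,\infty)/t$ is nonincreasing in $t>0$. In cases (b) and (c), so is $\mathcal D(t,x)/t$ for every real $x$.*
2. *If $X_{t_1}\le_{st}Y_{t_1}$ for some $t_1>0$, then $X_{t_2}\le_{st}Y_{t_2}$ for every real $t_2\ge t_1$.*
3. *$W_1(X_t/t,\,Y_t/t)$ is nonincreasing in $t>0$.*

Parts (2) and (3) follow at once from (1). The two orders, which run parallel in [19], behave differently here.

**Theorem 1.2.** *For every odd $n\ge3$ there are sums $X,Y$ of $n$ geometric variables such that $X_t\le_{conv}Y_t$ for every positive integer $t$, and for no noninteger $t\in(0,n-1)$.*

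Here is the idea of Theorem 1.1. A perturbation $\dot\phi$ of an infinitely divisible moment generating function $\phi$ changes $\phi^t$ by $t\phi^{t-1}\dot\phi$. For $t\ge1$ this is $t$ times a convolution with a probability law. The theorem would therefore be easy if mixtures of our laws were infinitely divisible, but in general they are not. Instead we embed the gamma convolutions in a compact class of infinitely divisible laws with a weaker property: any member can be moved, within the class, so that its distribution function approaches that of any other member at all points simultaneously, to first order and up to an arbitrarily small error. The crossing theorem behind this is proved in Section 3. Theorems 1.1 and 1.2 are proved in Sections 4 and 5. Several lemmas are proved in the appendix.

## 2. Definitions

A *generalized gamma convolution* is a weak limit of finite sums $\sum\lambda_iG_{\alpha_i}$ with $\lambda_i\ge0$. Real weights give the *extended* class. Its integrable members are the laws with
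$$\log \mathbb Ee^{zX}=c_1z+c_2z^2/2-\int\big[\log(1-\lambda z)+\lambda z\big]\Lambda(d\lambda),\qquad z\in i\mathbb R,\tag{2.1}$$
where $c_2\ge0$ and $\int\min(\lambda^2,|\lambda|)\,\Lambda(d\lambda)<\infty$. Both classes are due to Thorin; see [7]. The first contains the lognormal, Pareto and positive stable laws. The laws (2.1) include the normal and variance gamma laws and the stable laws of index above 1.

Fix real numbers $a<b$ and an integer $m\ge1$. A *profile* is a measurable function $U:\mathbb R\to[0,m]$, taken modulo null sets, that equals $m$ on $(-\infty,a)$ and $0$ on $(b,\infty)$. With the weak-* topology, the profiles form a compact, convex, metrizable set. For $z$ near the imaginary axis define
$$\phi_U(z)=\exp\int_{\mathbb R}\frac{z}{1-qz}\big(U(q)-m\mathbf 1_{q<0}\big)\,dq .$$

Let $\mathcal E$ be a standard exponential variable. We have $z/(1-qz)=(\mathbb Ee^{zq\mathcal E}-1)/q$ and $(U(q)-m\mathbf 1_{q<0})/q\ge0$. So $\phi_U$ is the moment generating function of an infinitely divisible variable $X_U$, which is nonnegative if $a\ge0$. Write $\bar F_U$ for its survival function. Its $k$-th cumulant is
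$$k!\int q^{k-1}\big(U(q)-m\mathbf 1_{q<0}\big)\,dq,\tag{2.2}$$
so the law determines $U$. For fixed $t$, the law with generating function $\phi_U^t$ depends continuously on $U$ and has an exponential moment bounded uniformly in $U$. Differentiation along a segment gives
$$\frac{\phi_V^t-\phi_U^t}{z}=t\int_0^1\phi^t_{(1-u)U+uV}\,du\;\int_a^b\frac{V(q)-U(q)}{1-qz}\,dq.\tag{2.3}$$

**Definition 2.1.** Let $\mathcal K$ be the set of profiles $U$ that admit *knots* $b=q_0\ge q_1\ge\dots\ge q_m=a$ with
$$j\le U\le j+1\quad\text{a.e. on }(q_{j+1},q_j),\qquad 0\le j<m.$$

Thus $U\ge j$ to the left of $q_j$, and $U\le j$ to its right. Up to a change of variable, this is the level crossing condition that Kwaśnicki [11] introduced for bell-shaped densities. Every nonincreasing profile lies in $\mathcal K$. If $\lambda_i\in[a,b]$ and $\sum\alpha_i=m$, the profile $\sum\alpha_i\mathbf 1_{q<\lambda_i}$ gives $X_U=\sum\lambda_iG_{\alpha_i}$.

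A *staircase* is an integer-valued element of $\mathcal K$ with finitely many jumps. Its downward jumps are *drops* and its upward jumps are *rises*. An integer-valued step profile lies in $\mathcal K$ exactly when $U(q')\le U(q)+1$ for $q<q'$. Equivalently, all rises have size one and any two rises are separated by a drop. The first and last jumps are drops. If the drops are at $\gamma_1<\dots<\gamma_r$ and have sizes $n_i$, then
$$\phi_U(z)=\prod_{\text{rises }\rho}(1-\rho z)\Big/\prod_{i=1}^r(1-\gamma_iz)^{n_i}.\tag{2.4}$$
Each *gap* $(\gamma_i,\gamma_{i+1})$ contains at most one rise.

**Definition 2.2.** The *index* of a staircase is $(r-1)+\#\{i:a<\gamma_i<b\}$. Its *sign* is $+1$ if $\gamma_r<b$ and $-1$ if $\gamma_r=b$. The other elements of $\mathcal K$ have infinite index. For $d\ge0$ and $s=\pm1$, the set $\mathcal M_d^s$ consists of the staircases of index less than $d$ and those of index $d$ and sign $s$.

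The next two lemmas are proved in the appendix.

**Lemma 2.3.** *The sets $\mathcal K$ and $\mathcal M_d^s$ are compact.*

**Lemma 2.4.** *Let $U\in\mathcal M_d^s$, and let $V\in\mathcal K$ have knots $q_j$. There is a monic polynomial $\pi$ of degree $d$, with all roots in $[a,b]$, such that $s\pi\cdot(V-U)\ge0$ a.e. It can be chosen to vanish at every point $\rho$ where $U$ rises from some $j$ to $j+1$ and $q_{j+1}\le\rho\le q_j$.*

Suppose $A(z)=R(z)\int e^{zy}\nu(dy)$, where $R$ is a polynomial and $\nu$ is a finite signed measure with an exponential moment. For smooth $\psi$ with polynomially bounded derivatives, put
$$\langle A,\psi\rangle=\int R(d/dy)\psi\,d\nu ,$$
and extend linearly in $A$. This is well defined by uniqueness of Fourier transforms. For example, $\langle(\phi_V-\phi_U)/z,\psi\rangle=\int\psi\,(\bar F_V-\bar F_U)\,dy$.

We use two smoothings.

- The *Gaussian smoothing* is $[A]_\varepsilon(x)=\langle A,g_\varepsilon(x-\cdot)\rangle$, where $g_\varepsilon$ is the centered normal density with variance $\varepsilon^2$.
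- If $A$ is the transform of a signed measure $\nu$ on $[0,\infty)$, the *Poisson smoothing* is $[A]_P(k)=\int e^{-y}y^k\,\nu(dy)/k!$ for $k=0,1,\dots$

For Poisson smoothings, $L^1$ and "a.e." refer to counting measure.

## 3. Perturbations and Crossings of Profiles

Fix points $x_0<x_1<\cdots$ and a number $\tau\ge0$. Let $\xi_j$ be a convex combination of $x_0,\dots,x_j$ with weights uniformly distributed on the simplex, and set
$$\psi_j(y)=y^j\,\mathbb E\exp(\tau\xi_jy-\tau y^2/2).$$
For $\tau=0$ this is $y^j$. For $\tau=\varepsilon^{-2}>0$, the Hermite–Genocchi formula shows that it is a positive multiple of the divided difference of $x\mapsto e^{\tau xy-\tau y^2/2}$ at $x_0,\dots,x_j$. Hence
$$\psi_j=\sum_{i\le j}c_{ji}\,g_\varepsilon(x_i-\cdot),\qquad c_{jj}>0.\tag{3.1}$$
Each $y$-derivative of $\psi_j$ is continuous in $(\tau,y)$ and polynomially bounded, locally uniformly in $\tau\ge0$. Therefore
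$$\ell_j(U)=\big\langle(\phi_U-1)/z,\psi_j\big\rangle,\qquad L_d=(\ell_0,\dots,\ell_{d-1})$$
are jointly continuous in $(U,\tau)$. We write $\ell_j^\tau$ and $L_d^\tau$ when $\tau$ varies.

An *exponential product* is a finite product $h(z)=\prod(1-\lambda_iz)^{-1}$ with real $\lambda_i$. The following form of Schoenberg's variation diminishing property [16] is proved in the appendix.

**Lemma 3.1.** *Let $h$ be an exponential product.*

1. *$\det[\langle z^jh,\psi_i\rangle]_{0\le i,j\le d}>0$ for every $d\ge 0$.*
2. *Let*
$$A=h(z)\Big(R(z)+z^d\int_{[a,b]}\frac{\mu(dq)}{1-qz}\Big),\tag{3.2}$$
*where $\deg R<d$, $\mu$ is a finite nonnegative measure, and $(R,\mu)\ne(0,0)$. If $\langle A,\psi_j\rangle=0$ for all $j<d$, then $\langle A,\psi_d\rangle>0$.*

The form (3.2) arises as follows. Let $\pi$ be monic of degree $d$, and let $\Pi(z)=z^d\pi(1/z)$. Then $(\Pi(z)-z^d\pi(q))/(1-qz)$ is a polynomial in $z$ of degree less than $d$. So for every finite signed measure $\omega$ on $[a,b]$,
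$$\Pi(z)\int\frac{\omega(dq)}{1-qz}=R(z)+z^d\int\frac{\pi(q)\,\omega(dq)}{1-qz},\qquad\deg R<d.\tag{3.3}$$

Call $\omega$ a *direction* at $U\in\mathcal K$ if there are $U_\theta\in\mathcal K$ such that the measures $\theta^{-1}(U_\theta-U)\,dq$ are bounded in total variation and converge weakly to $\omega$ as $\theta\downarrow0$. Put
$$A_\omega=\phi_U(z)\int\frac{\omega(dq)}{1-qz}.$$
By (2.3), $\ell_j(U_\theta)=\ell_j(U)+\theta\langle A_\omega,\psi_j\rangle+o(\theta)$.

We first construct directions at a staircase $U$ of index $d$ and sign $s$. Let $\Gamma$ consist of the drops in $(a,b)$ and one point from each gap: the rise if there is one, and the midpoint otherwise. Thus $|\Gamma|=d$. Choose $\gamma_*\in(\gamma_r,b)$ if $s=1$, and put $\gamma_*=b$ if $s=-1$.

Attach a small real parameter $c_\gamma$ to each $\gamma\in\Gamma\cup\{\gamma_*\}$, and write $c_*=c_{\gamma_*}$. For each such $\gamma$, multiply $\phi_U$ by
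$$\Big(\frac{1-\gamma z}{1-(\gamma+c_\gamma/n)z}\Big)^n,\qquad\frac{1-(\gamma-c_\gamma)z}{1-\gamma z},\qquad\text{or}\qquad\frac{1-\gamma z}{1-(\gamma+c_\gamma)z},$$
according as $\gamma$ is a drop of size $n$, a rise, or neither. Call the result $\phi_c$. It depends smoothly on $c$.

The first two factors move a jump. The third adds $\pm1$ to $U$ on a short interval. In a gap without a rise we have $1\le U\le m-1$, and for either sign the new rise lies between two drops. At $\gamma_*$, the sign $s$ is permitted. So if $sc_*\ge0$, then $\phi_c=\phi_{U_c}$ for a staircase $U_c$.

**Lemma 3.2.** *In this notation, $\omega=\sum c_\gamma\delta_\gamma$ is a direction at $U$ whenever $sc_*\ge0$. There are an exponential product $h$ and a constant $\kappa>0$ such that, for all $c$,*
$$A_\omega=h(z)\Big(R(z)+\frac{\kappa c_*z^d}{1-\gamma_*z}\Big).\tag{3.4}$$
*The map $c\mapsto(R,c_*)$ is a linear bijection onto $\{\deg R<d\}\times\mathbb R$.*

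*Proof.* For the first claim take the profiles $U_{\theta c}$. For the second, use (3.3) with $\pi(q)=\prod_{\gamma\in\Gamma}(q-\gamma)$, and put $h=\phi_U/\Pi$ and $\kappa=\pi(\gamma_*)$. Since $\Gamma$ contains the rises, (2.4) shows that $h$ is an exponential product. The map is bijective because the $d+1$ functions $1/(1-\gamma z)$ are linearly independent. ∎

If $U\in\mathcal K$ is not a staircase, fix knots for it. The profiles with these knots form a convex subset of $\mathcal K$. Let $\mathcal C$ be the convex cone generated by the measures $(V-U)\,dq$, with $V$ in this subset. Every element of $\mathcal C$ is a direction at $U$. The next lemma is proved in the appendix.

**Lemma 3.3.** *Suppose that $U\in\mathcal K$ is not a staircase. As $\omega$ ranges over $\mathcal C$, the vectors $(\langle A_\omega,\psi_j\rangle)_{j<d}$ fill $\mathbb R^d$, and the functions $[A_\omega]_\varepsilon$ are dense in $L^1$. If $a>0$, the sequences $[A_\omega]_P$ are also dense in $L^1$.*

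**Proposition 3.4.** *Let $U\in\mathcal K$.*

1. *If $U$ has index at least $d$, then $L_d(U)$ is an interior point of $L_d(\mathcal K)$.*
2. *If $U$ minimizes $s\ell_d$ on $\{V\in\mathcal K:L_d(V)=L_d(U)\}$, then $U\in\mathcal M_d^s$.*

*Proof.* (1) If $U$ is a staircase, take $c_*=0$. Lemmas 3.1(1) and 3.2 show that $c\mapsto L_d(U_c)$ is a submersion at $0$.

Otherwise, use Lemma 3.3 to choose $d+1$ elements of $\mathcal C$ whose images in $\mathbb R^d$ are the vertices of a simplex $S$ with $0$ in its interior. For $p\in S$, let $w_p\,dq$ be the corresponding convex combination of these elements. For small $\theta$, all the profiles $U+\theta w_p$ lie in $\mathcal K$. By (2.3),
$$f_\theta(p)=\theta^{-1}\big(L_d(U+\theta w_p)-L_d(U)\big)\longrightarrow p$$
uniformly on $S$. Fix a small $\theta$. Brouwer's theorem applied to $p\mapsto y+p-f_\theta(p)$ shows that $f_\theta(S)$ contains every sufficiently small $y$.

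(2) By (1) with $d+1$ in place of $d$, the index of $U$ is at most $d$. Suppose that $U$ has index $d$ and sign $-s$. The formula for $L_{d+1}$ makes sense for $\phi_c$ for every small $c$. By Lemmas 3.1 and 3.2, its derivative at $c=0$ is invertible. So there is a curve $c(\theta)=\theta\dot c+o(\theta)$ along which $L_d$ is constant and $\ell_d=\ell_d(U)-s\theta$.

If $s\dot c_*\ge0$, then Lemma 3.1(2), applied to $s$ times (3.4), says that $s\ell_d$ has positive derivative along the curve. That derivative is $-1$. Hence $-s\dot c_*>0$, and $U_{c(\theta)}\in\mathcal K$ for small $\theta>0$. This contradicts minimality. ∎

Since $\mathcal K$ need not be convex and $L_d$ is nonlinear, the converse of (2) requires a global argument.

**Theorem 3.5.** *Let $U\in\mathcal M_d^s$ and $V\in\mathcal K$ with $V\ne U$. For every $\tau\ge0$,*
$$L_d(V)=L_d(U)\implies s\big(\ell_d(V)-\ell_d(U)\big)>0 .$$

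*Proof.* It suffices to show that $L_d$ is injective on $\mathcal M_d^s$. Indeed, $s\ell_d$ attains its minimum on the compact fibre of $L_d$ through $U$, and Proposition 3.4(2) then forces every minimizer to be $U$.

We use induction on $d$. The set $\mathcal M_0^s$ is a single point, so let $d\ge1$. Call $\tau$ *bad* if $L_d^\tau$ is not injective on $\mathcal M_d^s$.

*Step 1: $\tau=0$ is not bad.* Suppose that distinct $U,V\in\mathcal M_d^s$ have the same $L_d^0$. Then $X_U$ and $X_V$ have the same first $d$ moments. By (2.2), $\int q^j(V-U)\,dq=0$ for $j<d$. Lemma 2.4 gives
$$s\int q^d(V-U)\,dq=\int s\pi\cdot(V-U)\,dq>0.$$
Exchanging $U$ and $V$ gives the opposite inequality, a contradiction.

*Step 2: the map $\Psi(U,\tau)=(L_d^\tau(U),\tau)$ is locally injective on $\mathcal M_d^s\times[0,\infty)$.* Otherwise there are $\tau_n\to\tau$ and $U_n\ne V_n$ in $\mathcal M_d^s$, both tending to some $U\in\mathcal M^s_d$, with $L_d^{\tau_n}(U_n)=L_d^{\tau_n}(V_n)$. Label each pair so that
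$$s\big(\ell_d^{\tau_n}(V_n)-\ell_d^{\tau_n}(U_n)\big)\le0.\tag{3.5}$$
Let $\pi_n$ be the polynomial of Lemma 2.4 for $(U_n,V_n)$. Pass to a subsequence along which $\pi_n\to\pi$, the knots of $V_n$ converge to knots $q_j$ of $U$, and $U_n\to U$ pointwise off a finite set. The last is possible because the $U_n$ have boundedly many jumps.

Suppose that $U$ rises from $j$ to $j+1$ at $\rho$. Then $q_{j+1}<\rho<q_j$, and $U_n$ rises from $j$ to $j+1$ at points $\rho_n\to\rho$. By Lemma 2.4, $\pi_n(\rho_n)=0$ for large $n$. Thus $\pi$ vanishes at every rise of $U$, and $h=\phi_U/\Pi$ is an exponential product.

By (2.3) and (3.3),
$$s\,\frac{\phi_{V_n}-\phi_{U_n}}{z}=h_n(z)\Big(R_n(z)+z^d\int\frac{\mu_n(dq)}{1-qz}\Big),$$
where $\deg R_n<d$ and
$$h_n=\Pi_n^{-1}\int_0^1\phi_{(1-u)U_n+uV_n}\,du,\qquad \mu_n=s\pi_n\cdot(V_n-U_n)\,dq\ge0,\qquad\mu_n\neq0 .$$
Each $h_n$ is the generating function of a probability law. These laws have a uniformly bounded exponential moment and converge to the law with generating function $h$.

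Divide by $\|R_n\|+\mu_n[a,b]$, using any norm on polynomials of degree less than $d$. Along a subsequence the normalized pairs converge to some $(R,\mu)\ne(0,0)$. The pairings with the functions $\psi_j$ converge to those of the function $A$ in (3.2). Hence $\langle A,\psi_j\rangle=0$ for $j<d$, and $\langle A,\psi_d\rangle\le0$ by (3.5). This contradicts Lemma 3.1(2).

*Step 3: the bad set is closed.* Given bad $\tau_n\to\tau$, take a convergent subsequence of witnessing pairs, using Lemma 2.3. The two limits are distinct by Step 2, so $\tau$ is bad.

*Step 4: the bad set is open.* Let $\Omega$ be the set of elements of $\mathcal M_d^s$ of index exactly $d$. It is relatively open, because its complement is $\mathcal M_{d-1}^{+1}\cup\mathcal M_{d-1}^{-1}$.

By Step 1, Proposition 3.4(2) and compactness, $L_d^0$ is a homeomorphism of $\mathcal M_d^s$ onto $L_d^0(\mathcal K)$. By Proposition 3.4(1), it maps $\Omega$ into the interior of that set. So $\Omega$ is homeomorphic to an open subset of $\mathbb R^d$. Step 2 and invariance of domain now show that $\Psi:\Omega\times(0,\infty)\to\mathbb R^{d+1}$ is an open map.

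Let $\tau$ be bad, with witnesses $U\ne V$. Then $\tau>0$. Both witnesses lie in $\Omega$, since a witness of smaller index would contradict the theorem for $d-1$. The images of disjoint neighborhoods of $(U,\tau)$ and $(V,\tau)$ contain a common neighborhood of $\Psi(U,\tau)$. Hence every $\tau'$ near $\tau$ is bad.

The bad set is open and closed in $[0,\infty)$ and omits $0$, so it is empty. ∎

**Remark 3.6.** The sets $\mathcal M_d^s$ play the part of the principal representations in the Markov–Krein theory [8], from which the index is borrowed. Topological proofs of uniqueness for such representations have a precedent in Barrow's work on quadrature [2]. The extra exponential summand in (2.3) is a standard device for gamma convolutions; see [18, Lemma 2].

## 4. The Usual Stochastic Order

In this section $[\,\cdot\,]$ is either a Gaussian smoothing or the Poisson smoothing. In the second case we assume $a>0$.

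**Proposition 4.1.** *Let $U$ be a staircase, let $V\in\mathcal K$ with $V\ne U$, and put $\Delta=[(\phi_V-\phi_U)/z]$. There is a direction $\omega$ at $U$ with $\operatorname{sgn}[A_\omega]=\operatorname{sgn}\Delta$ a.e., where $\operatorname{sgn}0=0$.*

*Proof.* Let $U$ have index $d$ and sign $s$. With $h$ as in Lemma 3.2, put
$$T_e=\{Rh:\deg R\le e\}\quad(e<d),\qquad T_d=\{Rh/(1-\gamma_*z):\deg R\le d\}.$$
For $e<d$, every element of $T_e$ is $A_\omega$ for a direction with $c_*=0$. Every element of $T_d$ has the form (3.4), and it comes from a direction if $sc_*\ge0$.

Say that a continuous function $f$ has property $(\mathrm P)$ if, whenever it vanishes at $x_0<\dots<x_{d-1}$, it is positive at every $x_d>x_{d-1}$. For $d=0$ this means $f>0$. Such a function has at most $d$ zeros. In view of (3.1), Theorem 3.5 and Lemma 3.1 give three facts for every $\varepsilon>0$.

(i) $s[(\phi_V-\phi_U)/z]_\varepsilon$ has property $(\mathrm P)$.

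(ii) If $0\ne A\in T_e$, then $[A]_\varepsilon$ has at most $e$ zeros.

(iii) If $0\ne A\in T_d$ and $sc_*\le0$, then $-s[A]_\varepsilon$ has property $(\mathrm P)$.

*Gaussian case.* By (i), $\Delta$ has finitely many zeros and changes sign at $e\le d$ of them. Take the basis of $T_e$ given by $R=1,z,\dots,z^e$. Form the determinant of its smoothings, evaluated at these $e$ points and at a variable point $x$. This is $[A](x)$ for some $A\in T_e$.

By Lemma 3.1(1) and (3.1), $[A]$ vanishes only at the $e$ points and changes sign at each. Replacing $A$ by $-A$ if necessary, we get $\operatorname{sgn}[A]=\operatorname{sgn}\Delta$ a.e. If $e<d$ we are done. If $e=d$, then (i) shows that $s[A]>0$ to the right of the zeros, and (iii) gives $sc_*>0$.

*Poisson case.* Property $(\mathrm P)$ implies that there are no $y_0<\dots<y_d$ with $(-1)^{d-i}f(y_i)<0$ for all $i$. Call this weaker property $(\mathrm P')$. It says that $f$ has at most $d$ sign changes, and that its last sign is positive if it has exactly $d$. It is preserved by pointwise limits.

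Since $a>0$, both $X_U$ and $X_V$ contain the summand $aG_m$, so $f_0=\bar F_V-\bar F_U$ is continuous. Each $A\in T_e$ is a rational function with positive poles that is $O(z^{-2})$ at infinity. It is therefore the transform of a bounded continuous function $f_A$ supported on $[0,\infty)$. Let $\varepsilon\to0$ in (i)–(iii). We find that $sf_0$ has $(\mathrm P')$, that $f_A$ has at most $e$ sign changes, and that $-sf_A$ has $(\mathrm P')$ in the situation of (iii).

For a bounded continuous $f\not\equiv0$ on $(0,\infty)$ with finitely many sign changes, put
$$f^\sharp(x)=\int_0^\infty y^xe^{-y}f(y)\,dy,\qquad x>-1.$$
Laguerre's rule of signs [14, Part V, Chapter 1] states that the number of zeros of $f^\sharp$, counted with multiplicity, is at most the number of sign changes of $f$. For large $x$, the part of the integral beyond the last sign change dominates, so $f^\sharp(x)$ has the last sign of $f$.

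Thus $f_0^\sharp$ has $e\le d$ zeros, counted with multiplicity. Since $\dim T_e=e+1$, there is a nonzero $A\in T_e$ for which $f_A^\sharp$ has all of these zeros. By Laguerre's rule it has no others, and the multiplicities agree. After a change of sign, $\operatorname{sgn}f_A^\sharp=\operatorname{sgn}f_0^\sharp$ everywhere. At the integers this reads $\operatorname{sgn}[A]_P=\operatorname{sgn}\Delta$.

If $e=d$, then $f_0$ and $f_A$ both have exactly $d$ sign changes, and both have last sign $s$. Then $-sf_A$ fails $(\mathrm P')$, so $sc_*>0$. ∎

Fix $x\in(-\infty,\infty]$, with $x=\infty$ unless $a\ge0$. Write $\|f\|_+=\int_{(-\infty,x]}f_+$, using Lebesgue or counting measure as appropriate.

**Theorem 4.2.** *For $U,V\in\mathcal K$ and $t\ge1$,*
$$\Big\|\Big[\frac{\phi_V^t-\phi_U^t}{z}\Big]\Big\|_+\le t\,\Big\|\Big[\frac{\phi_V-\phi_U}{z}\Big]\Big\|_+ .$$

*Proof.* Fix $V$ and $\eta>0$. Put $\Delta_t(U)=[(\phi_V^t-\phi_U^t)/z]$ and
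$$J(U)=\|\Delta_t(U)\|_+-t\|\Delta_1(U)\|_+-\eta\|\Delta_1(U)\|_1 .$$
Weak convergence with a uniform exponential moment implies $W_1$ convergence, and smoothing contracts $L^1$. So $J$ is continuous and attains its maximum at some $U\in\mathcal K$. We show that $U=V$. Then $J\le J(V)=0$ on $\mathcal K$, and letting $\eta\downarrow0$ finishes the proof.

Suppose $U\ne V$. Then $\Delta=\Delta_1(U)\neq0$, since both smoothings are injective. Choose a direction $\omega$ at $U$ and a function $w\in L^1$ such that, with $v=[A_\omega]$,
$$\operatorname{sgn}w=\operatorname{sgn}\Delta\ \text{ a.e.},\qquad(2t+\eta)\|v-w\|_1<\eta\|w\|_1 .$$
If $U$ is a staircase, use Proposition 4.1 and take $w=v$. Otherwise take $w=\Delta$ and use Lemma 3.3.

The probability density $[\phi_{U'}^t/(1-qz)]$ depends continuously on the profile $U'$ and on $q$. This holds pointwise, and hence in $L^1$ by Scheffé's lemma. So (2.3) gives, in $L^1$,
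$$\Delta_1(U_\theta)=\Delta-\theta v+o(\theta),\qquad\Delta_t(U_\theta)=\Delta_t(U)-\theta t\,v*\nu+o(\theta).$$
Here $\nu$ is the probability law with generating function $\phi_U^{t-1}$, or the corresponding mixed Poisson law. It is carried by $[0,\infty)$ when $x<\infty$. Hence $\|w*\nu\|_+\le\|w\|_+$, and
$$\|\Delta_t(U)-\theta t\,w*\nu\|_+\ge\|\Delta_t(U)\|_+-\theta t\|w\|_+ .$$
Since $w$ and $\Delta$ have the same signs, dominated convergence gives
$$\|\Delta-\theta w\|_+=\|\Delta\|_+-\theta\|w\|_++o(\theta),\qquad\|\Delta-\theta w\|_1=\|\Delta\|_1-\theta\|w\|_1+o(\theta).$$
The functional $\|\cdot\|_+$ is 1-Lipschitz on $L^1$. Combining these estimates,
$$J(U_\theta)-J(U)\ge\theta\big(\eta\|w\|_1-(2t+\eta)\|v-w\|_1\big)+o(\theta).$$
The right side is positive for small $\theta$, which contradicts maximality. ∎

*Proof of Theorem 1.1.* Each class is closed under convolution powers. So for (1) it suffices to prove
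$$\mathcal D(t,x)\le t\,\mathcal D(1,x),\qquad t\ge1.\tag{4.1}$$

First let $X$ and $Y$ be finite sums $\sum\lambda_iG_{\alpha_i}$. Add a summand of weight $0$ to each, so that both total shapes equal the same integer $m$. Choose $[a,b]$ containing all the weights, with $a=0$ if none is negative. Apply Theorem 4.2 with Gaussian smoothing, taking $V$ and $U$ to be the profiles of $X$ and $Y$, and let $\varepsilon\to0$. This gives (4.1) for $x=\infty$, and for every $x$ if the weights are nonnegative.

(a) It is enough to approximate $X$ by finite sums in $W_1$, at times $1$ and $t$ together. Deleting the part of $\Lambda$ outside $[-K,K]$ in (2.1) removes from $X_t$ a summand whose mean absolute value is at most $2t\int_{|\lambda|>K}|\lambda|\,\Lambda(d\lambda)$. So we may assume that $\Lambda$ has bounded support.

Approximate the finite measure $c_2\delta_0+\lambda^2\Lambda(d\lambda)$ weakly by finitely supported measures on a fixed bounded interval that do not charge $0$. The resulting laws converge weakly with bounded variances, hence in $W_1$. Each is a finite gamma sum plus a constant $c$, and $c$ is in turn the limit of $cG_n/n$.

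(b) Approximate $X$ and $Y$ weakly by finite sums with nonnegative weights. Laplace transforms show that the convolution powers converge too. Bounded convergence gives (4.1) for finite $x$, and monotone convergence gives it for $x=\infty$.

(c) The variable $\sum N_{\alpha_i,p_i}$ is mixed Poisson with random mean $\sum\lambda_iG_{\alpha_i}$, where $\lambda_i=(1-p_i)/p_i$. Complete both total shapes to $m$ with a summand of small weight $a>0$. A Poisson variable of mean $\xi$ exceeds $k$ with probability $\int_0^\xi e^{-y}y^k\,dy/k!$. Hence $[(\phi_V^t-\phi_U^t)/z]_P$ is the difference of the two mixed Poisson survival functions. Apply Theorem 4.2 and let $a\downarrow0$; the added summands have means tending to $0$. This gives (4.1) for integer $x$ and for $x=\infty$. Between consecutive integers, $\mathcal D(t,\cdot)$ is affine.

This proves (1). Part (2) follows because $X_t\le_{st}Y_t$ exactly when $\mathcal D(t,\infty)=0$. Part (3) follows by adding (1) for the pairs $(X,Y)$ and $(Y,X)$. ∎

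The order $\le_{st}$ is closed under weak limits, so we obtain a critical shape.

**Corollary 4.3.** *Under the hypotheses of Theorem 1.1, the set $\{t>0:X_t\le_{st}Y_t\}$ is empty, or $(0,\infty)$, or $[t^*,\infty)$ for some $t^*>0$. In particular, let $\lambda_i,\lambda_i'$ be real. If*
$$\sum_{i=1}^n\lambda_iG^{(i)}_\alpha\le_{st}\sum_{i=1}^n\lambda_i'G^{(i)}_\alpha$$
*for one common shape $\alpha$, then the same holds for every larger common shape.*

Thus every comparison in $\le_{st}$ between sums of exponential variables extends to gamma variables of any common shape $\alpha\ge1$. Likewise, every such comparison between sums of geometric variables extends to negative binomial variables of any common shape $\alpha\ge1$.

**Example 4.4.** Let $X$ and $Y$ be sums of standard exponentials with weights $(1,6,10)$ and $(4,5,10)$. Yu [18, Remark 1] observed that $X\le_{st}Y$. Indeed, $\mathbb P(Y>y)-\mathbb P(X>y)$ has transform
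$$\Big(\frac7{10}+\frac{3}{10(1-10z)}\Big)\frac{2}{(1-z)(1-4z)(1-5z)(1-6z)},$$
so it is nonnegative. By Corollary 4.3, the ordering holds for all real shapes $t\ge1$. On the other hand,
$$\lim_{t\downarrow0}\frac{\mathbb P(X_t>x)-\mathbb P(Y_t>x)}t=\int_x^\infty\big(e^{-y}+e^{-y/6}-e^{-y/4}-e^{-y/5}\big)\frac{dy}y,$$
which is positive for large $x$. So $0<t^*\le1$. No sufficient condition that is invariant under a common rescaling of the shapes can cover this pair.

**Example 4.5.** Infinite divisibility alone does not give persistence. Let $X_t$ be Poisson with mean $t$. Let $Y_t=t+Z_t$, where $Z$ is a compound Poisson process of rate $1-\log2$ whose jumps have the law of $X_1$ given $X_1\ge2$. The probability of a jump by time 1 is $1-2/e=\mathbb P(X_1\ge2)$, so $X_1\le_{st}Y_1$. But for $1<t<2$,
$$\mathbb P(Y_t\le t)=2^te^{-t}>(1+t)e^{-t}=\mathbb P(X_t\le t).$$

**Remark 4.6.** We compare Theorem 1.1 with earlier work on the role of $t$. Conditions on Lévy measures, as in [15, 3], give an ordering at all times. Aubrun and Nechita [1, Proposition 2.5] obtain an ordering for all sufficiently large integers from strict inequalities between exponential moments, means and support endpoints. Liu and Mao [13, Section 6] exhibit a compound Poisson process for which a dominance relation fails at a small time and holds at large times. Theorem 1.1 covers the intermediate times for the classes (a)–(c). It gives no formula for $t^*$, and it makes no claim about the hazard rate or likelihood ratio orders.

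**Remark 4.7.** Part (1) is also informative for pairs that are never ordered. In cases (b) and (c), an inequality between the survival functions on $[0,x]$ persists on $[0,x]$ for all larger $t$. In all three cases, if $\mathbb EX<\mathbb EY<\infty$, the violation ratio that defines the almost stochastic dominance of Leshno and Levy [12] is
$$\frac{\mathcal D(t,\infty)}{W_1(X_t,Y_t)}=\frac{\mathcal D(t,\infty)/t}{2\mathcal D(t,\infty)/t+\mathbb EY-\mathbb EX}.$$
It is therefore nonincreasing in the horizon $t$.

## 5. The Convolution Order

*Proof of Theorem 1.2.* Choose $0<r_1<\dots<r_n<1$, and put $\kappa=\prod r_i$ and
$$P(u)=\prod_{i=1}^n(1-r_iu),\qquad Q(u)=(1+\theta u)P(u)+\theta\kappa u^{n+1}.$$
Since $n$ is odd, the terms of degree $n+1$ cancel. The roots of $P$ are simple. So for small $\theta>0$ we have $Q(u)=\prod_{i=1}^n(1-r_i'u)$ with $0<r_i'<1$.

Let $X=\sum N_{1,1-r_i'}$ and $Y=\sum N_{1,1-r_i}$. The probability generating function of $Y_t$, divided by that of $X_t$, is a positive multiple of $(Q/P)^t$. Thus $X_t\le_{conv}Y_t$ exactly when $(Q/P)^t$ has nonnegative Taylor coefficients. Now
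$$\frac{Q(u)}{P(u)}=1+\theta u+\frac{\theta\kappa u^{n+1}}{P(u)}$$
has nonnegative coefficients, and so do its positive integer powers. For $k\le n$, the coefficient of $u^k$ in $(Q/P)^t$ is $\binom tk\theta^k$. If $t\in(0,n-1)$ is not an integer, this is negative for $k=\lceil t\rceil+1\le n$. ∎

For the same pair, Theorem 1.1 gives $X_t\le_{st}Y_t$ for every real $t\ge1$.

## Appendix A. Proofs

*Proof of Lemma 2.3.* Along a subsequence of any convergent sequence in $\mathcal K$ the knots converge, and the defining inequalities pass to the limit. So $\mathcal K$ is closed.

Let $w_+$ and $w_-$ equal $1$ at $a$ and $2$ on $(a,b)$, with $w_+(b)=2$ and $w_-(b)=0$. By Definition 2.2, a staircase lies in $\mathcal M_d^{+1}$ exactly when $\sum w_+(\gamma_i)\le d+1$. It lies in $\mathcal M_d^{-1}$ exactly when $\sum w_-(\gamma_i)\le d$.

Elements of $\mathcal M_d^s$ have boundedly many jumps. Along a subsequence, the jump sizes are constant and the jump locations converge. The limit is a staircase, and each of its drops is a limit of drops. Since $w_\pm$ are nonnegative and lower semicontinuous, the limit satisfies the same inequality. ∎

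*Proof of Lemma 2.4.* We claim that the closure of the $i$-th gap of $U$ contains a point $\zeta_i$ such that, within the gap, $V\ge U$ to the left of $\zeta_i$ and $V\le U$ to its right.

If $U=j$ on the gap, take $q_j$. If $U$ rises from $j$ to $j+1$ at $\rho$, take the median of $q_{j+1},\rho,q_j$. A point $q$ of the gap below this median satisfies one of two conditions. Either $q<q_{j+1}$, and then $V\ge j+1\ge U$; or $q<\min(\rho,q_j)$, and then $V\ge j=U$. Points above the median are treated symmetrically. If the chosen point lies outside the gap, replace it by the nearer endpoint. This proves the claim. Note that $\zeta_i=\rho$ when $q_{j+1}\le\rho\le q_j$.

Also $V\le m=U$ to the left of $\gamma_1$, and $V\ge0=U$ to the right of $\gamma_r$. Therefore
$$\big(V(q)-U(q)\big)\prod_{i=1}^r(q-\gamma_i)\prod_{i=1}^{r-1}(q-\zeta_i)\ge0\quad\text{a.e.}$$
Delete the factor $q-\gamma_1$ if $\gamma_1=a$, and the factor $q-\gamma_r$ if $\gamma_r=b$. Only the second deletion reverses the inequality. This proves the lemma when $d$ and $s$ are the index and sign of $U$.

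If the index is less than $d$, multiply by $q-b$ when the sign of $U$ differs from $s$. Then multiply by a power of $q-a$ to reach degree $d$. ∎

*Proof of Lemma 3.1.* (1) For $\tau=0$ the matrix is triangular with diagonal entries $j!$. For $\tau=\varepsilon^{-2}$, (3.1) shows that the determinant is a positive multiple of $\det\big[[z^jh]_\varepsilon(x_i)\big]$.

Let $R\ne0$ have degree at most $d$. Then $[R]_\varepsilon=R(-d/dx)g_\varepsilon$ is $g_\varepsilon$ times a polynomial of the same degree, so it has at most $d$ zeros. If $f=[A/(1-\lambda z)]_\varepsilon$ with $\lambda\ne0$, then
$$(e^{x/\lambda}f)'=\lambda^{-1}e^{x/\lambda}[A]_\varepsilon .$$
Since $f$ is bounded, $e^{x/\lambda}f$ tends to $0$ at one end of the line. By Rolle's theorem, $f$ has no more zeros than $[A]_\varepsilon$. Hence $[Rh]_\varepsilon$ has at most $d$ zeros, and the determinant never vanishes.

Now shrink all the $\lambda_i$ to $0$. For $h=1$ the determinant is a positive multiple of a Vandermonde determinant, so it is positive throughout.

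(2) For functions $A_0,\dots,A_k$, write $|A_0,\dots,A_k|=\det[\langle A_j,\psi_i\rangle]_{i,j\le k}$, with the empty determinant equal to $1$. Put $h_q=h/(1-qz)$, so that $z^jh=z^jh_q-qz^{j+1}h_q$. Column operations give
$$\langle A,\psi_d\rangle\,|h,\dots,z^{d-1}h|=|h,\dots,z^{d-1}h,A|=\int|h_q,zh_q,\dots,z^dh_q|\,\mu(dq).$$
By (1), $\langle A,\psi_d\rangle>0$ if $\mu\ne0$. If $\mu=0$, then (1) and the $d$ vanishing pairings force $R=0$, which is excluded. ∎

*Proof of Lemma 3.3.* Suppose that one of the assertions fails. The image of $\mathcal C$ is a convex cone, so separation gives a function $\psi$ with $\int\sigma\,d\omega\ge0$ for all $\omega\in\mathcal C$, where
$$\sigma(q)=\mathbb EB(q\mathcal E),\qquad B(y)=\mathbb E\psi(X_U+y).$$
The function $\psi$ has one of three forms. In each case $B$ is real analytic and not identically zero.

- $\psi$ is a nonzero polynomial. Then $B$ is a polynomial with the same leading term.
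- $\psi=g_\varepsilon*\chi$, where $\chi\neq0$ is a finitely supported signed measure or a bounded function. Then $B$ is a Gaussian convolution. It is also the convolution of $\chi$ with an infinitely divisible density, whose Fourier transform has no zeros. So $B\not\equiv0$, by Fourier uniqueness for measures and by Wiener's Tauberian theorem for bounded functions.
- $a>0$ and $\psi(y)=e^{-y}\sum\chi_ky^k/k!$ for a bounded sequence $\chi\ne0$. Then $B(y)=e^{-y}\sum_j\mathbb E[\chi_{j+M}]\,y^j/j!$, where $M$ is mixed Poisson with random mean $X_U$. The law of $M$ is compound Poisson, hence invertible in the convolution algebra $\ell^1(\mathbb N_0)$. So the coefficients $\mathbb E[\chi_{j+M}]$ do not all vanish.

On each open half-line of $q$ that meets $[a,b]$, the function $|q|\sigma(q)$ is a Laplace transform in the variable $1/|q|$. It is therefore analytic and not identically zero there. In the first two cases, $\sigma$ is also smooth at $0$, and its derivatives $\sigma^{(k)}(0)=k!B^{(k)}(0)$ do not all vanish. In the third case $0\notin[a,b]$. Thus $\sigma$ has finitely many zeros in $[a,b]$.

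Finally, $U$ minimizes $\int_a^b\sigma V\,dq$ among the profiles $V$ with its knots. On $(q_{j+1},q_j)$ it must therefore equal $j$ where $\sigma>0$, and $j+1$ where $\sigma<0$. So $U$ is a staircase, a contradiction. ∎
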